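\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\bfl}{\mathbf{l}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\scrN}{\mathscr{N}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\one}{\mathbf{1}}
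\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title{Strong overall error analysis for the training of artificial neural networks via quasi-polynomially many random initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deep ReLU networks which are trained by plain or stochastic gradient descent from independent initializations, uniformly distributed on a fixed cube. To guarantee accuracy $\varepsilon$ for a Lipschitz function of $d$ variables, the overall error estimate of Jentzen \& Riekert needs at least $\exp(\varepsilon^{-2d})$ initializations, and every estimate which ignores the gradient steps needs $\exp(\Omega(\varepsilon^{-d}))$. We analyze the gradient steps of the same algorithm and prove that, for suitable architectures, $\exp(O(\ln^2(1/\varepsilon)))$ initializations with polynomially many steps each are enough. The input distribution is arbitrary. For noisy data the algorithm attains the minimax rate up to a logarithmic factor, which disappears if the final iterate is selected on a validation sample.
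\end{abstract}

\tableofcontents

\section{Introduction}

In supervised deep learning one tries to recover a function $\cE\colon[0,1]^d\to[0,1]$ from $M$ samples by running a gradient method on the empirical risk of a deep neural network (DNN). An overall error analysis has to control how well the DNNs can represent $\cE$ (the \emph{approximation error}), how well the method minimizes the empirical risk (the \emph{optimization error}), and how far the empirical risk is from the true risk (the \emph{generalization error}).

Such analyses were carried out in \cite{BJK,JW,JR} (see also \cite[Chapter 15]{Book}) for the following algorithm. All parameters of a fully connected ReLU network with clipped output are drawn uniformly from $[-c,c]$, and $N$ gradient steps are performed. This is repeated $K$ times, and the iterate with the smallest empirical risk is returned. For depth $\bfL$, layer dimensions $\bfl=(\bfl_0,\ldots,\bfl_\bfL)$, and a $c$-Lipschitz target, Jentzen \& Riekert \cite[Theorem 1.1]{JR} bound the expected $L^1$-error by
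\begin{equation}\label{eq:JR}
\frac{6dc}{(\min\{2^{\bfL},\bfl_1,\ldots,\bfl_{\bfL-1}\})^{1/d}}
+\frac{\bfL(\norm{\bfl}_\infty+1)^\bfL c^{\bfL+1}}{K^{[(2\bfL)^{-1}(\norm{\bfl}_\infty+1)^{-2}]}}
+\frac{4c\bfL(\norm{\bfl}_\infty+1)\ln(eM)}{M^{1/4}}.
\end{equation}
This is at most $\varepsilon<1$ only if $M\ge\varepsilon^{-4d-4}$ and $K\ge\exp(\varepsilon^{-2d})$. The proof waits for an initialization which is accurate already, so it is valid even if the learning rate is zero. No argument of that kind can work with fewer than $\exp(\Omega(\varepsilon^{-d}))$ initializations, whatever the architecture (see Proposition~\ref{prop:lower} below). To do better one has to quantify the effect of the gradient steps, a problem which is raised but not treated in \cite{JR}. Theorem~\ref{thm:intro} presents our results in the situation of \eqref{eq:JR}.

\begin{theorem}\label{thm:intro}
For all $d\in\N$, $c\in[2,\infty)$ there exists $A\in[1,\infty)$ with the following property. Let $M,\bfL,\ell,W,K,N\in\N$, $\gamma\in\R$ satisfy
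\begin{equation}
d+3\le W\le M,\quad \bfL\le M,\quad \min\{\ell,\bfL-\ell\}\ge A\ln M,\quad N^{-1}\le\gamma\le M^{-A},
\end{equation}
let $\bfl_0=d$, $\bfl_\ell=W$, $\bfl_\bfL=1$, let $\bfl_i=d+3$ for all other $i\in\{1,\ldots,\bfL-1\}$, let $\bfd=\sum_{i=1}^\bfL\bfl_i(\bfl_{i-1}+1)$, and for $\theta\in\R^\bfd$ let $\scrN_\theta\colon\R^d\to[0,1]$ be the clipped ReLU network with architecture $\bfl$ and parameters $\theta$ (cf.\ Definition~\ref{def:dnn}). Let $X_1,\ldots,X_M$ be i.i.d.\ random variables in $[0,1]^d$, let $\cE\colon[0,1]^d\to[0,1]$ satisfy $|\cE(x)-\cE(y)|\le c\norm{x-y}_1$ for all $x,y$, and let
\begin{equation}
\cR(\theta)=\frac1M\sum_{i=1}^M|\scrN_\theta(X_i)-\cE(X_i)|^2 .
\end{equation}
Let $\Theta_{k,n}$, $k\in\{1,\ldots,K\}$, $n\in\{0,\ldots,N\}$, be random variables in $\R^\bfd$. Assume that the $\Theta_{k,0}$ are uniformly distributed on $[-c,c]^\bfd$ and independent of each other and of the sample, and that $\Theta_{k,n}=\Theta_{k,n-1}-\gamma\nabla\cR(\Theta_{k,n-1})$ whenever $\cR$ is differentiable at $\Theta_{k,n-1}$. Let $\bfk$ be a random index which minimizes $\cR(\Theta_{k,n})$ among all $(k,n)$ with $\norm{\Theta_{k,n}}_\infty\le c$. Then
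\begin{equation}\label{eq:intro}
\begin{split}
&\E\Big[\int_{[0,1]^d}|\scrN_{\Theta_\bfk}(x)-\cE(x)|\,\P_{X_1}(\mathrm dx)\Big]\\
&\qquad\le A\Big(\frac{\ln W}{W}\Big)^{1/d}+\exp\Big(-\frac{K}{M^{A\bfL}}\Big)+\frac{A(W+\bfL)\bfL}{M}.
\end{split}
\end{equation}
\end{theorem}

The algorithm is that of \cite[Theorem 1.1]{JR}: the initialization is not rescaled, all layers are trained with one learning rate, and the clipping is part of the risk. The three terms in \eqref{eq:intro} bound the approximation, optimization, and generalization errors. The main improvement is in the second term, which decays exponentially in $K$ and does not depend on the width $W$. For large $M$ we may take
\[
\ell=\lceil A\ln M\rceil,\quad \bfL=2\ell,\quad N=\gamma^{-1}=\lceil M^A\rceil,\quad K=\lceil M^{A\bfL+1}\rceil,
\]
and $W=\lceil(M/\ln^2M)^{d/(d+1)}\ln M\rceil$. The error is then $O((\ln^2M/M)^{1/(d+1)})$. The costs of accuracy $\varepsilon$ therefore compare as follows.
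\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
& $\ln(KN)$ & $M$\\
\hline
estimate \eqref{eq:JR} & $\ge\varepsilon^{-2d}$ & $\ge\varepsilon^{-4d-4}$\\
any estimate which holds for $\gamma=0$ & $\Omega(\varepsilon^{-d})$ & \\
estimate \eqref{eq:intro} & $O(\ln^2(1/\varepsilon))$ & $O(\varepsilon^{-d-1}\ln^2(1/\varepsilon))$\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:intro} follows from Theorem~\ref{thm:main}, which covers noisy labels, mini-batches, variable learning rates, general layer dimensions, and all moments of the $L^2$-error. For the squared $L^2$-error it yields the rate $(\ln^2M/M)^{2/(d+2)}$. Theorem~\ref{thm:validation} shows that selection on a validation sample gives $M^{-2/(d+2)}$, the minimax rate of Lipschitz regression \cite{Stone,GKKW}. In both cases $\ln(KN)=O(\ln^2M)$ suffices.

Some limitations should be kept in mind. The number of initializations is quasi-polynomial, and we do not know whether a polynomial number is enough. Unlike \eqref{eq:JR}, our estimates restrict the architecture and the learning rate, and they assume that the initializations are independent of the data. The quasi-polynomial cost is obtained for networks with a single wide layer. We treat only unit cubes, and the constant $A$ is large.

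We next discuss related work. Sharp approximation rates in terms of width and depth, and the minimax rate for empirical risk minimizers, are by now known \cite{SYZ,OB,Nagler}. These results do not say how a minimizer is found, and inserting them into the argument of \cite{JR} cannot overcome Proposition~\ref{prop:lower}. Madhow \& Wang \cite{MW} analyze uniformly distributed parameters conditioned on interpolating the data, without gradient steps. Optimal or nearly optimal rates, in several cases at polynomial cost, are known for \emph{other} training procedures. They use overparametrized networks with a scaled initialization in the kernel regime \cite{KS,Zhou}, or linear combinations of many parallel logistic networks \cite{Kohler}; see also \cite{Jiao} for projected gradient descent. These analyses do not cover an unscaled uniform initialization, for which the output of a wide network is typically so large that the clipping annihilates its gradient.

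Our strategy is closest to that of Braun, Kohler, \& Walk \cite{BKW}. For shallow logistic networks with a designed initialization, they let restarts find a few parameters and let gradient descent fit a piecewise constant function whose jumps avoid the samples. Here the restarts find the parameters of the narrow layers. The layers in front of the wide layer compute the index of the grid cell containing the input, by a variant of bit extraction \cite{BMM,SYZ}. The layers behind it iterate a tent map, as in Telgarsky \cite{Telgarsky}. This keeps the output in $(0,1)$ and makes it very sensitive to the parameters, so that training is lazy in the sense of Chizat, Oyallon, \& Bach \cite{COB}. The wide layer only has to satisfy a condition of constant probability.

Two further ingredients are needed. First, training also changes the quantizer, enough to destroy the constancy of the output on the cells. We apply a second quantizer, which makes this effect quadratically small. Second, the samples of one cell can lie on both sides of a kink of the tent map, where their gradients may cancel. We exclude this by moving the peak of the tent slightly off center.

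Section~\ref{sec:basics} fixes the setting, and Section~\ref{sec:rep} constructs the building blocks. Sections~\ref{sec:approx}, \ref{sec:opt}, and \ref{sec:gen} treat the approximation, optimization, and generalization errors. Section~\ref{sec:overall} combines them.

\section{Basics on deep neural networks (DNNs)}\label{sec:basics}

In Subsection~\ref{subsec:setting} we recall the networks of \cite{BJK,JR} and describe the algorithm. Subsection~\ref{subsec:dependence} contains two elementary perturbation estimates, the second of which is standard (cf., e.g., \cite{BJK,OB}). We write $\norm{\cdot}$ for Euclidean norms and the induced operator norms. \emph{From now on, the constants in $O(\cdot)$ depend only on $d$ and $c$.}

\subsection{DNNs and their training}\label{subsec:setting}

\begin{definition}[Clipped DNNs and modules]\label{def:dnn}
Let $\fr(t)=\max\{t,0\}$, applied componentwise to vectors. For $\bfl\in\N^{\bfL+1}$, a parameter vector $\theta$ lists the entries of matrices $\cW_i\in\R^{\bfl_i\times\bfl_{i-1}}$ and biases $\cB_i\in\R^{\bfl_i}$, $1\le i\le\bfL$. Given an input $x_0$, the entries of $\cW_ix_{i-1}+\cB_i$ are the \emph{pre-activations} of layer $i$, and $x_i=\fr(\cW_ix_{i-1}+\cB_i)$ is its output. We call the map $x_0\mapsto x_\bfL$ a \emph{module}. If $\bfl_\bfL=1$, the clipped network is
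\[
\scrN_\theta(x_0)=\max\{\min\{\cW_\bfL x_{\bfL-1}+\cB_\bfL,1\},0\}.
\]
\end{definition}

\begin{setting}\label{setting}
Let $d,M,\bfL,K,N\in\N$, $c\in[2,\infty)$, $L\in[0,\infty)$, $\ell\in\{1,\ldots,\bfL-1\}$, $\bfl\in\N^{\bfL+1}$ satisfy $\bfL\le M$, $\bfl_0=d$, $\bfl_\bfL=1$, and $d+3\le\bfl_i\le M$ for $0<i<\bfL$. Let $W=\bfl_\ell$ and
\[
\bfd=\sum_{i=1}^\bfL\bfl_i(\bfl_{i-1}+1),\qquad
\bfd_\ell=\bfd-W(\bfl_{\ell-1}+1+\bfl_{\ell+1}),\qquad
\Lambda=\sum_{i=0}^{\bfL-1}\ln(\bfl_i+1).
\]
The biases and the incoming and outgoing weights of layer $\ell$ are called the \emph{free} parameters, so that $\bfd_\ell$ counts all other parameters.

Let $(X_i,Y_i)$, $1\le i\le M$, be i.i.d.\ random variables in $[0,1]^d\times[0,1]$. Let $\cE\colon[0,1]^d\to[0,1]$ satisfy $\cE(X_1)=\E[Y_1|X_1]$ a.s.\ and $|\cE(x)-\cE(y)|\le L\norm{x-y}_1$ for all $x,y$. For $r\in\{1,2\}$ and probability vectors $\pi\in[0,1]^M$ let
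\[
\Err_r(g)=\int|g-\cE|^r\,\mathrm d\P_{X_1},\qquad
\cR_\pi(\theta)=\sum_{i=1}^M\pi_i|\scrN_\theta(X_i)-Y_i|^2,
\]
and let $\cR=\cR_{(1/M,\ldots,1/M)}$.

For $1\le k\le K$, $1\le n\le N$ let $\gamma_n\in[0,\infty)$, let $\pi^{k,n}$ be a random probability vector with mean $(1/M,\ldots,1/M)$, and let $\Theta_{k,0}$ be uniformly distributed on $[-c,c]^\bfd$. Assume that the sample, the $\Theta_{k,0}$, and the $\pi^{k,n}$ are independent. Let $\Theta_{k,n}$ be random variables in $\R^\bfd$ such that
\[
\Theta_{k,n}=\Theta_{k,n-1}-\gamma_n\nabla\cR_{\pi^{k,n}}(\Theta_{k,n-1})
\]
whenever $\cR_{\pi^{k,n}}$ is differentiable at $\Theta_{k,n-1}$.
\end{setting}

Deterministic weights $\pi^{k,n}$ give plain gradient descent. The relative frequencies in a uniformly drawn mini-batch of any size give stochastic gradient descent. Nothing is assumed about the steps taken at points of non-differentiability. Our results hold under the condition
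\begin{equation}\label{eq:H}
\min\{\ell,\bfL-\ell\}\ge A\ln M,\qquad \max_{1\le n\le N}\gamma_n\le M^{-A},\qquad \sum_{n=1}^N\gamma_n\ge1
\end{equation}
with a constant $A\ge1$. Each of them remains true if $A$ is increased.

\subsection{Dependence of DNNs on their parameters}\label{subsec:dependence}

\begin{lemma}\label{lem:perturb}
Let $B\ge4$. Consider a module with at most $B$ layers and a parameter vector $\vartheta$ which satisfies $\prod_i\max\{1,\norm{\cW_i}\}\le B$ and $\max_i\norm{\cB_i}\le B$. Let $Q$ be a set of inputs of norm at most $B$ on which, at $\vartheta$, every pre-activation has constant sign and modulus at least $1/B$. Define the \emph{frozen} module by replacing each rectifier by the identity or by zero, according to this sign. Then for all $x\in Q$ and all $\theta$ with $\norm{\theta-\vartheta}\le B^{-9}$
\begin{enumerate}[(i)]
\item the module and the frozen module have the same layer outputs, and
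\item the layer outputs of the frozen module, their Jacobians with respect to the input or to an earlier layer, and the first and second $\theta$-derivatives of all these have norm at most $B^7$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
At $\theta$ we have $\prod_i\max\{1,\norm{\cW_i}\}\le B(1+1/B)^B\le eB$ and $\norm{\cB_i}\le2B$. Each vector of pre-activations, each layer output, and each Jacobian of the frozen module is a sum of at most $B+1$ products. Each product consists of weight matrices of distinct layers, diagonal $0$-$1$ matrices, and at most one bias or input vector. Differentiating a product at most twice in unit directions gives at most $B^2$ terms of norm at most $2eB^2$. Since $2e(B+1)B^4\le B^7$, we obtain (ii) and the same bounds for the frozen pre-activations. These therefore differ from their values at $\vartheta$ by at most $B^{-2}<1/B$ and keep their signs. Induction over the layers gives (i).
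\end{proof}

\begin{lemma}\label{lem:net}
Assume Setting~\ref{setting} and $\bfL\ge\ln M$. Then there is a set of $\exp(O(\bfd\Lambda))$ clipped networks such that every $\scrN_\theta$ with $\norm\theta_\infty\le c$ is within $1/M$ of one of them, uniformly on $[0,1]^d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $\Pi_i=\prod_{j<i}c(\bfl_j+1)$ and $\theta,\theta'\in[-c,c]^\bfd$. By induction, the layer outputs at a common input in $[0,1]^d$ satisfy $\norm{x_i}_\infty\le\Pi_i$ and $\norm{x_i-x_i'}_\infty\le i\Pi_i\norm{\theta-\theta'}_\infty$. Since $\scrN_\theta=\min\{x_\bfL,1\}$, a grid with at most $3c\bfL\Pi_\bfL M$ points per coordinate suffices. Finally, $\Pi_\bfL=c^\bfL e^\Lambda$ and $\ln M\le\bfL\le\Lambda/\ln2$.
\end{proof}

\section{DNN representations}\label{sec:rep}

This section provides a quantizer, a tent map, and a sufficiently rich random layer. The first two are variants of known constructions (cf.\ \cite{BMM,SYZ} and \cite{Telgarsky}). We need versions whose parameters lie well inside $[-2,2]$ and whose behavior under perturbations is explicit.

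\subsection{DNN representations for quantizers}

For $D,m\in\N$ and $0<\mu<2^{-m-1}$, the \emph{$(D,m,\mu)$-cubes} are the sets
\[
\prod_{i=1}^D[a_i2^{-m}+\mu,\,(a_i+1)2^{-m}-\mu],\qquad a\in\{0,\ldots,2^m-1\}^D.
\]

\begin{lemma}\label{lem:quantizer}
Let $D,m\in\N$, $0<\mu<2^{-m-1}$, $\bfn=2^{Dm}$. There is a module with scalar output, parameters in $[-\frac74,\frac74]$, and at most $2Dm+1+\lceil\log_{7/4}(2/\mu)\rceil$ layers of at most $D+3$ neurons such that
\begin{enumerate}[(i)]
\item on each $(D,m,\mu)$-cube every pre-activation has constant sign and modulus at least $\mu/(4\bfn)$, and
\item the output is constant on each cube, and each of the values $(i-\frac12)/\bfn$, $1\le i\le\bfn$, is taken on exactly one cube.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:quantizer}]
The first layer maps the input $t$ to the state $(r_1,\ldots,r_D,y)=(t,\mu/(4\bfn))$. For $i=1,\ldots,D$ and $j=1,\ldots,m$ we append two layers. With $\xi=r_i-2^{-j}$, the first computes $\fr(\xi)$, $\fr(-\xi)$, and $\fr(\xi-\mu/2)$. The second performs the update
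\[
r_i\leftarrow\fr(\xi)+\fr(-\xi),\qquad
y\leftarrow y+2^{-(i-1)m-j}\big(\fr(\xi)-\fr(\xi-\mu/2)\big).
\]
All other state variables are copied. Let $t$ lie in a cube. By induction, before step $(i,j)$ we have $r_i\in(0,2^{1-j})$, and at all times $\dist(r_i,2^{-m}\Z)\ge\mu$. Hence $|\xi|\ge\mu$, and the last bracket equals $\frac\mu2\one_{\{\xi>0\}}$. This gives the bound in (i). The signs are constant because cubes are connected.

Given the signs of the $\xi$'s, the final value of $r_i$ is a fixed function of the form $\pm t_i+a2^{-m}$ with $a\in\Z$. It lies in $(0,2^{-m})$, so the signs determine the cube. Thus the $\bfn$ cubes correspond bijectively to the $\bfn$ sign vectors, and the final value of $2y/\mu$ runs through the numbers in (ii). It remains to append layers which multiply $y$ by factors in $[1,\frac74]$ with product $2/\mu$.
\end{proof}

\subsection{DNN representations for tent maps}

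For $p\in(0,1)$ and $t\in\R$ let $T_p(t)=\min\{t/p,(1-t)/(1-p)\}$. This function maps $[0,1]$ onto itself and preserves the Lebesgue measure on $[0,1]$.

\begin{lemma}\label{lem:tent}
There is an absolute constant $C$ such that for every $p\in[\frac12,\frac58]$ the following holds. There are a module with four layers of dimensions $2,1,1,1$, a parameter vector $\bar\omega$ with entries in $[-\frac74,\frac74]$, and functions $\tau^s(\omega,t)=\alpha^s(\omega)t+\beta^s(\omega)$, $s\in\{0,1\}$, with polynomials $\alpha^s,\beta^s$, such that
\[
\tau^0(\bar\omega,t)=t/p,\qquad \tau^1(\bar\omega,t)=(1-t)/(1-p),
\]
and such that for all $\omega$ with $\norm{\omega-\bar\omega}\le1/C$
\begin{enumerate}[(i)]
\item the module with parameters $\omega$ maps $1+t$ to $1+\min_s\tau^s(\omega,t)$ for all $t\in[-\frac18,\frac98]$,
\item $\alpha^s$, $\beta^s$, and their first two derivatives are bounded by $C$, and
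\item the derivative of $\tau^1-\tau^0$ with respect to one of the biases is nonzero and independent of $t$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tent}]
At $\bar\omega$ and with $u=1+t$, the first layer computes $\fr(u)$ and $\fr(u-1-p)$. The second layer has the pre-activation
\[
\tfrac{16}{49}\Big[1-\tfrac1p+\tfrac1p\fr(u)-\tfrac1{p(1-p)}\fr(u-1-p)\Big]=\tfrac{16}{49}(1+T_p(t)),
\]
and the last two layers multiply by $\frac74$. For $t\in[-\frac18,\frac98]$ we have $T_p(t)\ge-\frac13$. Hence all pre-activations other than $u-1-p$ are at least $\frac15$, and they stay positive for $\omega$ near $\bar\omega$, uniformly in $p$. The output minus one then has the form $\tau^0+\lambda\fr(\xi)$. Here $\xi$ is the remaining pre-activation, $\tau^0$ is affine in $t$, and $\lambda<0$ is a product of three weights. The assertions follow with $\tau^1=\tau^0+\lambda\xi$.
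\end{proof}

\subsection{Random layers}

\begin{lemma}\label{lem:random}
Let $c\ge2$, $\bfn,W\in\N$ satisfy
\begin{equation}\label{eq:admissible}
W\ge4000c^3\,\bfn\ln(1000\bfn),
\end{equation}
let $z_i=(i-\frac12)/(500\bfn)$ for $0\le i\le\bfn$, let $w_j,b_j,v_j$, $1\le j\le W$, be independent and uniformly distributed on $[-c,c]$, and let $F(z)=\sum_jv_j\fr(w_jz+b_j)$. Then with probability at least $1/90$ it holds for all $i\in\{1,\ldots,\bfn\}$ that
\begin{enumerate}[(i)]
\item $F(z_i)\ge0$,
\item $|w_jz_i+b_j|\ge1/(1000\bfn W)$ for all $j$, and
\item there is $j=j(i)$ with $w_j\ge1$, $v_j\ge1$, and $z_{i-1}<-b_j/w_j<z_i$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
The summands of $F(0)$ are i.i.d.\ and symmetric, with second moment $c^4/18$ and fourth moment $c^8/50$. Hence $\E[F(0)^4]\le7(\E[F(0)^2])^2$. The Paley--Zygmund inequality and symmetry give $\P(F(0)\ge c^2\sqrt W/6)\ge1/56$. Moreover, $\E[F'(z)^2]\le c^4W/9$ for every $z$. By Markov's inequality, $\int_0^{1/500}|F'(z)|\,\mathrm dz$ exceeds $c^2\sqrt W/6$ with probability at most $1/250$. So (i) holds for all $i$ with probability at least $1/56-1/250$.

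A union bound shows that (ii) fails with probability at most $1/1000$. For fixed $i$, each $j$ has the properties in (iii) with probability at least $(2c)^{-3}/(500\bfn)$. By \eqref{eq:admissible}, (iii) therefore fails for some $i$ with probability at most $1/1000$. Finally, $1/56-1/250-2/1000\ge1/90$.
\end{proof}

\section{Analysis of the approximation error}\label{sec:approx}

We will show that gradient descent finds the best fit to the data among the functions which are constant on the cells of a grid. It therefore suffices to approximate $\cE$ by such functions. As in \cite{BKW}, we shift the grid so that its boundaries avoid the samples.

\begin{definition}[Shifted cells]\label{def:cells}
Assume Setting~\ref{setting}, let $m\in\N$, and let $\bfn=2^{dm}$, $J=dM^2$, $\mu=2^{-m}/(4J)$. We call $m$ \emph{admissible} if \eqref{eq:admissible} holds. For $\nu\in\{0,\ldots,J-1\}$ let
\[
\psi_\nu\colon[0,1]^d\to[0,1)^d,\qquad \psi_\nu(x)=\tfrac12x+\nu2^{-m}J^{-1}(1,\ldots,1).
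\]
The \emph{$\nu$-cells} are the nonempty preimages of the $(d,m,\mu)$-cubes under $\psi_\nu$. We denote by $D_\nu$ the event that every $X_i$ lies in a $\nu$-cell. For a $\nu$-cell $Q$ let $I_Q=\{i\colon X_i\in Q\}$ and, if $I_Q\ne\varnothing$, let $\bar Y_Q=|I_Q|^{-1}\sum_{i\in I_Q}Y_i$.
\end{definition}

\begin{lemma}\label{lem:cells}
In the situation of Definition~\ref{def:cells} let $\delta_m=2dL\bfn^{-1/d}$. Then
\begin{enumerate}[(i)]
\item at least one of the events $D_\nu$ occurs,
\item there is a deterministic $\nu$ with $\P(X_1\text{ lies in no $\nu$-cell})\le M^{-2}$, and
\item for every $\nu$, the oscillation of $\cE$ on each $\nu$-cell is at most $\delta_m$, and there is a measurable $g_\nu\colon[0,1]^d\to[0,1]$ which is constant on each $\nu$-cell and satisfies $\sup|g_\nu-\cE|\le\delta_m$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
The shifts $\nu2^{-m}/J$ are $4\mu$-separated modulo $2^{-m}$. So each coordinate of $\psi_\nu(x)$ is closer than $\mu$ to $2^{-m}\Z$ for at most one $\nu$, and each $x$ misses the $\nu$-cells for at most $d$ values of $\nu$. This gives (i), since $dM<J$, and averaging over $\nu$ gives (ii). Each cell has $\norm{\cdot}_1$-diameter at most $2d\,2^{-m}$. For (iii), let $g_\nu$ be equal on each cell to one of the values of $\cE$ on that cell, and equal to $\cE$ elsewhere.
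\end{proof}

\section{Analysis of the optimization error}\label{sec:opt}

The main result of this section is Proposition~\ref{prop:opt}: with high probability, some iterate reproduces all cell means $\bar Y_Q$ up to $1/M$. In Subsection~\ref{subsec:reference} we extend given free parameters to a reference vector. In Subsection~\ref{subsec:landscape} we show that near this vector the risk satisfies a descent inequality and has a small gradient only where the cell means are fitted. Subsection~\ref{subsec:sgd} applies this to the iterates. Subsection~\ref{subsec:lower} contains the lower bound for methods without gradient steps.

In Subsections~\ref{subsec:reference} and \ref{subsec:landscape} we assume Setting~\ref{setting} and \eqref{eq:H}. We fix an admissible $m$, an index $\nu$, and a realization of the sample for which $D_\nu$ occurs, and ``cell'' means $\nu$-cell. Note that $\bfn\le W\le M$. We put
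\begin{equation}\label{eq:scales}
P=2^{\lceil a\log_2M\rceil},\quad h=20\log_2P,\quad \kappa=2h,\quad \varrho=P^{-34},\quad \eta=P^{-13},
\end{equation}
so that $2^h=P^{20}$ and $2^\kappa=P^{40}$. Here $a$ is a sufficiently large constant which depends only on $d$ and $c$. The constants in $O(\cdot)$ will not depend on $a$. Thus $P$ exceeds any given quantity of the form $M^{O(1)}$. The constant $A$ is chosen after $a$.

\subsection{Reference parameters}\label{subsec:reference}

We first choose the peak of the tent map.

\begin{lemma}\label{lem:peak}
There is $p\in[\frac12,\frac12+\frac1{8\kappa}]$ such that for every cell $Q$, every $\epsilon\in\{0,1\}$, and every set $S=\{i\in I_Q\colon\phi(X_i)>0\}$ with an affine $\phi\colon\R^d\to\R$ it holds that
\begin{equation}\label{eq:peak}
\Big|\sum_{i\in S}(\epsilon-Y_i)-p\sum_{i\in I_Q}(\epsilon-Y_i)\Big|\ge\frac1P\Big|\sum_{i\in I_Q}(\epsilon-Y_i)\Big|.
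\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
Half-spaces in $\R^d$ have VC dimension $d+1$. By the Sauer--Shelah lemma there are at most $(M+1)^{d+1}$ sets $S$ for each cell. Each triple $(Q,\epsilon,S)$ excludes a set of values $p$ of measure at most $2/P$. For large $a$ we have $4M(M+1)^{d+1}/P<1/(8\kappa)$.
\end{proof}

We fix such a $p$ and write $T=T_p$. Among the free parameters, let $b_j$ be the bias of neuron $j$ of layer $\ell$, let $w_j$ be its weight from the first neuron of layer $\ell-1$, and let $v_j$ be its weight to the first neuron of layer $\ell+1$. We call the free parameters \emph{good} if (i)--(iii) of Lemma~\ref{lem:random} hold and all free parameters have modulus at most $c-1/(3000M^2)$. There are at most $3M^2$ free parameters. Under the uniform distribution they are therefore good with probability at least $1/90-1/1000\ge1/100$.

\begin{prop}\label{prop:reference}
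Every good choice of the free parameters extends to a \emph{reference vector} $\vartheta\in\R^\bfd$ with the following properties. The ball $\bbB=\{\theta\colon\norm{\theta-\vartheta}<\varrho\}$ is contained in $[-c,c]^\bfd$. The layers after layer $\bfL'=\bfL-4\kappa-1$ consist of $\kappa$ copies of the module in Lemma~\ref{lem:tent}, followed by the output layer $1+t\mapsto\eta+(1-2\eta)t$. Their unused neurons have bias $-1$ and zero incoming and outgoing weights. For $\theta\in\bbB$ and $x$ in a cell, layer $\bfL'$ has an output of the form $(1+\Phi(\theta,x),0,\ldots,0)$, and for every cell $Q$
\begin{enumerate}[(i)]
\item on $\bbB\times Q$ the function $\Phi$ is polynomial in $\theta$ and affine in $x$, and $\norm{\nabla_\theta\Phi},\norm{\nabla_\theta^2\Phi}\le P$,
\item $|\Phi(\theta,x)-\Phi(\theta,x')|\le P\varrho^2$ for all $\theta\in\bbB$ and $x,x'\in Q$,
\item there is $e_Q\in\R^\bfd$, supported on the biases of layer $\ell$, such that $\norm{e_Q}\le P$ and $\langle\nabla_\theta\Phi(\vartheta,x),e_Q\rangle=\one_Q(x)$ for every $x$ in any cell, and
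\item $\Phi(\vartheta,\cdot)$ has a constant value $t_Q\in[0,1]$ on $Q$, and $\dist(T^j(t_Q),\{0,p,1\})\ge1/P$ for $0\le j\le h$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:reference}]
\emph{Construction.} In each layer we use the first neurons. An unused neuron gets bias $-1$, and those of its incoming and outgoing weights which are not free are set to zero.

Layer $1$ computes $\psi_\nu(x)$. It is followed by the quantizer of Lemma~\ref{lem:quantizer} for $(d,m,\mu)$, and then by the quantizer for $(1,dm,1/(4\bfn))$. The output values of the first quantizer are the centers of the cubes of the second. The next layer multiplies by $1/500$. So far we have used $O(\ln M)$ layers, and we copy the result up to layer $\ell-1$. On each cell it is equal to one of the numbers $z_1,\ldots,z_\bfn$ of Lemma~\ref{lem:random}, and different cells give different numbers.

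All neurons of layers $\ell$ and $\ell+1$ count as used. The first neuron of layer $\ell+1$ gets bias $1$, so its pre-activations are $1+F(z_i)\in[1,1+2c^2W]$. Every other neuron of that layer gets a bias in $[0,1]$ for which its pre-activations at $z_1,\ldots,z_\bfn$ have modulus at least $1/(4\bfn)$. This excludes a set of biases of measure at most $\frac12$. With $\lambda=1/(4+8c^2W)$ and a number $\beta\in[\frac14,\frac12]$, layer $\ell+2$ computes
\[
1+t_Q,\qquad t_Q=\beta+\lambda(1+F(z_i))\in[\tfrac14,\tfrac34],
\]
on the cell $Q$ belonging to $z_i$. We copy this value up to layer $\bfL'$ and fill the remaining layers as stated. There is enough room for all this by \eqref{eq:H}, if $A$ is large.

Since $T$ preserves the Lebesgue measure, the values $\beta$ which violate (iv) have measure at most $4\bfn(h+1)/P<\frac14$. So we can arrange (iv). All parameters which are not free lie in $[-\frac74,\frac74]$, and $\varrho<1/(3000M^2)$. Hence $\bbB\subseteq[-c,c]^\bfd$.

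\emph{Estimates.} Consider the module formed by layers $1,\ldots,\bfL'$. The two free matrices have norm at most $cM$, the $O(\ln M)$ matrices of the quantizers have norm at most $2(d+3)$, and all other matrices have norm at most $1$. The biases have norm at most $c\sqrt M$. On each cell all pre-activations have constant sign and modulus at least $M^{-O(1)}$. Hence Lemma~\ref{lem:perturb} applies on each cell with some $B=M^{O(1)}$. We may assume that $P\ge B^{22}$. This proves (i) and the form of the output of layer $\bfL'$.

For (ii) we factor the $x$-derivative of the frozen module as $J_3J_2J_1$. Here $J_1$ is the Jacobian from the input to the last layer of the first quantizer, $J_2$ is the Jacobian of the second quantizer, and $J_3$ is that of the remaining layers. At $\vartheta$ each frozen quantizer is an affine map which is constant on a cube with nonempty interior. So both $J_1$ and $J_2$ vanish at $\vartheta$. Lemma~\ref{lem:perturb} gives $\norm{J_1},\norm{J_2}\le B^7\varrho$ and $\norm{J_3}\le B^7$ on $\bbB$. As we may take $B\ge\sqrt d$, (ii) follows.

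Finally, on the cell belonging to $z_{i'}$ the derivative of $\Phi$ at $\vartheta$ with respect to $b_{j(i)}$ is $\lambda v_{j(i)}\one_{\{i'\ge i\}}$. Let $u_i$ be the coordinate vector of $b_{j(i)}$ divided by $\lambda v_{j(i)}$, and let $u_{\bfn+1}=0$. If $Q$ belongs to $z_i$, then $e_Q=u_i-u_{i+1}$ has norm at most $2/\lambda\le P$ and satisfies (iii).
\end{proof}

\subsection{The empirical risk near reference parameters}\label{subsec:landscape}

Fix a reference vector $\vartheta$. Let $\tau_j^0(\theta,\cdot)$ and $\tau_j^1(\theta,\cdot)$ be the affine maps of the $j$-th tent module. For $\theta\in\bbB$ and $x$ in a cell let
\[
t_0=\Phi(\theta,x),\qquad t_j=\min\{\tau_j^0(\theta,t_{j-1}),\tau_j^1(\theta,t_{j-1})\}\quad(1\le j\le\kappa),
\]
and let $f=f(\theta,x)$ be the image of $(1+t_\kappa,0,\ldots,0)$ under the affine output layer. For a word $s\in\{0,1\}^\kappa$ define $t_j^s$ and $f^s$ in the same way, but with $t_j^s=\tau_j^{s_j}(\theta,t_{j-1}^s)$. These functions are polynomial in $\theta$, and on each cell they are affine in $x$. We call $s$ \emph{active} at $(\theta,x)$ if $t_j^s=t_j$ for all $j$.

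The moduli of the slopes of $T$ differ from $2$ by at most $2/(3\kappa)$. On $\bbB$ those of $\tau_j^0$ and $\tau_j^1$ therefore differ from $2$ by at most $1/\kappa$. Consequently,
\begin{equation}\label{eq:slopes}
\text{a product of $r\le\kappa$ such slopes has modulus in }[2^{r-1},2^{r+1}].
\end{equation}

\begin{lemma}\label{lem:orbits}
Let $\theta,\theta'\in\bbB$ and let $x,x'$ lie in the same cell. Then
\begin{enumerate}[(i)]
\item $\scrN_\theta(x)=f(\theta,x)\in(0,1)$,
\item $|f(\theta,x)-f(\theta',x)|=O(P^{41}\norm{\theta-\theta'})$,
\item for every word $s$ we have $f^s=O(P^{40})$, $\norm{\nabla_\theta f^s}=O(P^{41})$, and $\norm{\nabla_\theta^2f^s}=O(P^{42})$ at $(\theta,x)$, and
\item if $\norm{\theta-\theta'}\le P^{-55}$, then $f(\theta,x)-f(\theta',x')=O(\eta)$. If, in addition, $s\ne s'$ are active at $(\theta,x)$ and $(\theta',x')$, respectively, then they differ in exactly one position $j$, and either
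\begin{enumerate}[(a)]
\item $j=\kappa$ and $f(\theta,x)=1+O(\eta)$, or
\item $j<\kappa$, $(s_{j+1},\ldots,s_\kappa)=(1,0,\ldots,0)$, and $f(\theta,x)=O(\eta)$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:orbits}]
On $[-\frac18,\frac98]$ each map $\min_s\tau_j^s(\theta,\cdot)$ differs from $T$ by $O(\varrho)$. As long as $t_r,\ldots,t_{j-1}$ lie in this interval, we thus have for every $t\in[0,1]$ that
\begin{equation}\label{eq:track}
|t_j-T^{j-r}(t)|=O\big(2^{j-r}(|t_r-t|+\varrho)\big).
\end{equation}
We use this inductively, first with $r=0$ and $t=t_Q$, where $x\in Q$. Since $|t_0-t_Q|\le P\varrho$, the error is $O(P^{-13})$ for $j\le h$. Proposition~\ref{prop:reference}(iv) gives
\begin{equation}\label{eq:firsthalf}
t_j\in[0,1]\quad\text{and}\quad|t_j-p|\ge1/(2P)\qquad(0\le j\le h).
\end{equation}
Next we take $r=h$ and $t=t_h$ and obtain $\dist(t_j,[0,1])=O(2^h\varrho)=O(P^{-14})$ for all $j\le\kappa$. So Lemma~\ref{lem:tent}(i) applies to every tent module. The unused neurons have pre-activations $-1+O(\varrho)$ and stay switched off. Hence $f$ is the output before clipping. Since $f=\eta+(1-2\eta)t_\kappa+O(\varrho)$ and $\eta=P^{-13}$, (i) follows.

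Let $t_j'$ belong to $(\theta',x')$. The recursion gives
\begin{equation}\label{eq:twoorbits}
|t_j-t_j'|=O\big(2^j(|t_0-t_0'|+\norm{\theta-\theta'})\big),
\end{equation}
which proves (ii). For (iii) we write $t_j^s=\alpha t_{j-1}^s+\beta$, where $\alpha$ and $\beta$ are as in Lemma~\ref{lem:tent}, and differentiate. This gives
\begin{align*}
\norm{\nabla t_j^s}&\le|\alpha|\,\norm{\nabla t_{j-1}^s}+O(1+|t_{j-1}^s|),\\
\norm{\nabla^2t_j^s}&\le|\alpha|\,\norm{\nabla^2t_{j-1}^s}+O(1+|t_{j-1}^s|+\norm{\nabla t_{j-1}^s}).
\end{align*}
By \eqref{eq:slopes} and $\kappa\le P$ we obtain in turn $t_j^s=O(2^j)$, $\norm{\nabla t_j^s}=O(2^jP)$, and $\norm{\nabla^2t_j^s}=O(2^jP^2)$. The output layer is one further step of the same kind, and (iii) follows.

In (iv), Proposition~\ref{prop:reference}(i),(ii) give $|t_0-t_0'|\le P^{-54}+P^{-67}$. So \eqref{eq:twoorbits} yields $|t_j-t_j'|=O(2^{j-\kappa}P^{-14})$, which proves the first claim. Let $j$ be the first position at which $s$ and $s'$ differ. The maps $\tau_j^0$ and $\tau_j^1$ cross at a point $p+O(\varrho)$. The first is the smaller one to the left of that point, and the second to the right. Therefore
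\[
t_{j-1},\,t_{j-1}'=p+O(2^{j-\kappa}P^{-14}+\varrho).
\]
By \eqref{eq:firsthalf} this forces $j>h$, and so $\varrho=2^{h-\kappa}P^{-14}\le2^{j-\kappa}P^{-14}$. Now \eqref{eq:track} with $r=j-1$ and $t=p$ shows that $t_i,t_i'=T^{i-j+1}(p)+O(P^{-14})$ for $j\le i\le\kappa$. The iterates of $p$ under $T$ are $1,0,0,\ldots$, and they are far from $p$. Hence both words continue with $1,0,\ldots,0$ after position $j$. Since $f=t_\kappa+O(\eta)$, we obtain (a) or (b).
\end{proof}

We call $\theta\in\bbB$ \emph{regular} if for each $i$ exactly one word $s(i)$ is active at $(\theta,X_i)$. Then $\scrN_{\theta'}(X_i)=f^{s(i)}(\theta',X_i)$ for all $\theta'$ near $\theta$. So every $\cR_\pi$ is differentiable at $\theta$, and
\begin{equation}\label{eq:gradient}
\nabla\cR_\pi(\theta)=2\sum_{i=1}^M\pi_i\big(f(\theta,X_i)-Y_i\big)\nabla_\theta f^{s(i)}(\theta,X_i),\qquad\norm{\nabla\cR_\pi(\theta)}=O(P^{41}).
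\end{equation}
Every other point of $\bbB$ is a zero of one of the finitely many polynomials $\theta\mapsto(\tau_j^1-\tau_j^0)(\theta,t_{j-1}^s(\theta,X_i))$. None of them vanishes identically, by Lemma~\ref{lem:tent}(iii). Hence almost every point of $\bbB$ is regular.

The iterates may cross kinks of the risk. The next lemma shows that each kink is either concave, and then harmless, or very weak.

\begin{lemma}\label{lem:descent}
Let $\theta\in\bbB$ be regular and let $\theta'\in\bbB$ satisfy $\Delta=\norm{\theta'-\theta}\le P^{-55}$. Then
\[
\cR(\theta')\le\cR(\theta)+\langle\nabla\cR(\theta),\theta'-\theta\rangle+O(P^{28}\Delta).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Fix $i$, omit the argument $X_i$, and let $s=s(i)$ and $r=f(\theta)-Y_i\in[-1,1]$. Then $(f(\theta')-Y_i)^2-r^2$ equals
\[
2r\big(f^s(\theta')-f^s(\theta)\big)+\big(f(\theta')-f(\theta)\big)^2+2r\zeta,\qquad\text{where }\zeta=f(\theta')-f^s(\theta').
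\]
By Lemma~\ref{lem:orbits}(ii),(iii), the first two terms add up to $2r\langle\nabla f^s(\theta),\theta'-\theta\rangle+O(P^{82}\Delta^2)$, and $\zeta=O(P^{41}\Delta)$. Since $P^{82}\Delta\le P^{27}$ and $\eta P^{41}=P^{28}$, it suffices to show that $r\zeta\le O(\eta)|\zeta|$ and to average over $i$.

If $s$ is active at $\theta'$, then $\zeta=0$. Otherwise Lemma~\ref{lem:orbits}(iv) applies to $s$ and a word $s'$ which is active at $\theta'$. At the position $j$ where they differ we have $t_j^{s'}(\theta')\le t_j^s(\theta')$, because $s'$ selects the minimum. In case (a) this gives $\zeta\le0$, while $r\ge-O(\eta)$ because $Y_i\le1$. In case (b) the composition of the remaining affine maps is decreasing. So $\zeta\ge0$, while $r\le O(\eta)$ because $Y_i\ge0$.
\end{proof}

\begin{lemma}\label{lem:critical}
Let $\theta\in\bbB$ be regular with $\norm{\nabla\cR(\theta)}\le3P^{35}$. Then
\begin{equation}\label{eq:fit}
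\sup_{x\in Q}|\scrN_\theta(x)-\bar Y_Q|\le\frac1M\quad\text{for every cell $Q$ with }I_Q\ne\varnothing.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:critical}]
Let $r_i=f(\theta,X_i)-Y_i$. Let $H_i$ be the product of the slopes $1/p$ and $-1/(1-p)$ selected by the letters $0$ and $1$ of $s(i)$. The product of the actual slopes at $\theta$, including the output weight, is $H_i(1+O(\eta))$, because $\kappa\varrho\le\eta$. Proposition~\ref{prop:reference}(i),(iii) and \eqref{eq:slopes} therefore give
\[
\langle\nabla_\theta f^{s(i)}(\theta,X_i),e_Q\rangle=H_i(1+O(\eta))\big(\one_Q(X_i)+O(P^2\varrho)\big)=H_i\one_Q(X_i)+O(P^{27}).
\]
By \eqref{eq:gradient} and $M\le P$ it follows that
\begin{equation}\label{eq:upper}
\Big|\sum_{i\in I_Q}r_iH_i\Big|\le MP\norm{\nabla\cR(\theta)}+O(MP^{27})=O(P^{37}).
\end{equation}
We claim that
\begin{equation}\label{eq:lower}
\Big|\sum_{i\in I_Q}r_iH_i\Big|\ge P^{39}\Big|\sum_{i\in I_Q}r_i\Big|-O(P^{28}).
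\end{equation}
By Lemma~\ref{lem:orbits}(iv), any two distinct words among the $s(i)$, $i\in I_Q$, differ in exactly one position. Three binary words cannot have this property, so at most two words occur. If only one occurs, then \eqref{eq:lower} follows from \eqref{eq:slopes}.

Suppose that two words occur and that they differ at position $j$. Their first $j-1$ letters agree, so $S=\{i\in I_Q\colon s(i)_j=0\}$ is cut out by the function $x\mapsto(\tau_j^1-\tau_j^0)(\theta,t_{j-1}^s(\theta,x))$, where $s$ is either word. This function is affine on $Q$, so Lemma~\ref{lem:peak} applies to $S$. Let $H$ be the product of the $\kappa-1$ common slopes. Then $H_i=H/p$ on $S$ and $H_i=-H/(1-p)$ on $I_Q\setminus S$, whence
\[
\sum_{i\in I_Q}r_iH_i=\frac{H}{p(1-p)}\Big(\sum_{i\in S}r_i-p\sum_{i\in I_Q}r_i\Big),\qquad\frac{|H|}{p(1-p)}\ge P^{40}.
\]
Lemma~\ref{lem:orbits}(iv) also shows that $r_i=\epsilon-Y_i+O(\eta)$ for all $i\in I_Q$, where $\epsilon=\one_{\{j=\kappa\}}$. By \eqref{eq:peak} the bracket has modulus at least $P^{-1}|\sum_{i\in I_Q}r_i|-O(M\eta)$. This proves \eqref{eq:lower}.

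Together, \eqref{eq:upper} and \eqref{eq:lower} give $\sum_{i\in I_Q}r_i=O(P^{-2})$. By Lemma~\ref{lem:orbits}(i),(iv), the oscillation of $\scrN_\theta$ on $Q$ is $O(\eta)$. Hence the supremum in \eqref{eq:fit} is $O(P^{-2})$, which is at most $1/M$.
\end{proof}

\subsection{Upper bounds for the optimization error}\label{subsec:sgd}

\begin{prop}\label{prop:opt}
There is $A=A(d,c)$ such that the following holds under Setting~\ref{setting} and \eqref{eq:H}. Let $m$ be admissible, let $\nu\in\{0,\ldots,J-1\}$, and let $G_\nu$ be the event that some iterate $\Theta_{k,n}$ lies in $[-c,c]^\bfd$ and satisfies \eqref{eq:fit} for the $\nu$-cells. Then a.s.\ on $D_\nu$ it holds that
\[
\P\big(G_\nu\,\big|\,(X_i,Y_i)_{1\le i\le M}\big)\ge1-\exp(-KM^{-A\bfd_\ell}).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Fix a sample for which $D_\nu$ occurs. Call a run \emph{successful} if it reaches a point of $[-c,c]^\bfd$ which satisfies \eqref{eq:fit}, and all steps up to then are taken at points of differentiability. Whether run $k$ is successful is a Borel function of the sample, $\Theta_{k,0}$, and $(\pi^{k,n})_n$. Given the sample, these $K$ events are thus independent. So it suffices to show that one run, which we denote by $(\theta_n)$ with weights $(\pi^n)$, is successful with probability at least $M^{-A\bfd_\ell}$. In doing so we may assume that the run does not move at points of non-differentiability. We take $A$ so large that $\gamma_n\le P^{-97}$ for all $n$.

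\emph{Step 1: the iterates are regular.} Fix a reference vector $\vartheta$ and a realization of $(\pi^n)$. At a regular point, the $n$-th step is given by one of finitely many polynomial maps, one for each choice of the words $s(i)$. By Lemma~\ref{lem:orbits}(iii) their Jacobians on $\bbB$ differ from the identity by $O(\gamma_nP^{82})$. So they are local diffeomorphisms on $\bbB$, and preimages of null sets under them are null. By induction, for almost every $\theta_0\in\bbB$ all iterates before the first exit from $\bbB$ are regular. By Fubini's theorem, for almost every $\theta_0\in\bbB$ this holds a.s.\ with respect to $(\pi^n)$.

\emph{Step 2: if, moreover, $\norm{\theta_0-\vartheta}<\varrho/4$, then the run is successful with probability at least $\frac12$.} Let $N_*\le N$ be minimal with $\sum_{n\le N_*}\gamma_n\ge P^{-70}$. This sum is at most $2P^{-70}$. Let $\sigma$ be the minimum of $N_*$ and the first $n$ with $\norm{\theta_n-\vartheta}>\varrho/2$. By \eqref{eq:gradient}, a step from a regular point has length $O(\gamma_nP^{41})$, which is at most $P^{-55}$. Hence $\theta_0,\ldots,\theta_\sigma$ a.s.\ lie in $\bbB$ and are regular.

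For $n\le\sigma$ let $g_n=\nabla\cR(\theta_{n-1})$ and $\xi_n=\nabla\cR_{\pi^n}(\theta_{n-1})-g_n$. By \eqref{eq:gradient}, the $\xi_n\one_{\{n\le\sigma\}}$ are martingale differences of norm $O(P^{41})$. Lemma~\ref{lem:descent} gives
\[
\cR(\theta_n)\le\cR(\theta_{n-1})-\gamma_n\langle g_n,g_n+\xi_n\rangle+O(\gamma_nP^{69})\qquad(n\le\sigma).
\]
We sum, take expectations, and use $0\le\cR\le1$ to obtain
\[
\E\sum_{n\le\sigma}\gamma_n\norm{g_n}^2\le1+O(P^{-1})\le2.
\]
Orthogonality of the martingale differences gives
\[
\E\Big\|\sum_{n\le\sigma}\gamma_n\xi_n\Big\|^2=O(P^{82-97-70})\le P^{-70}.
\]
By Markov's inequality, with probability at least $\frac12$ we have both $\sum_{n\le\sigma}\gamma_n\norm{g_n}^2\le8$ and $\norm{\sum_{n\le\sigma}\gamma_n\xi_n}\le2P^{-35}$. In this case the Cauchy--Schwarz inequality yields
\[
\norm{\theta_\sigma-\theta_0}\le(8\cdot2P^{-70})^{1/2}+2P^{-35}=6P^{-35}<\varrho/4.
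\]
Hence $\sigma=N_*$, and some $n\le N_*$ satisfies $\norm{g_n}^2\le8P^{70}$. Lemma~\ref{lem:critical} shows that $\theta_{n-1}\in\bbB\subseteq[-c,c]^\bfd$ satisfies \eqref{eq:fit}.

\emph{Step 3: the initialization.} Let $U$ be the union of the open balls of radius $\varrho/4$ around all reference vectors. Countably many of these balls cover $U$. So for almost every $\theta_0\in U$ the run is successful with probability at least $\frac12$. For every good choice of the free parameters, the corresponding section of $U$ contains an open cube of side length $\varrho/(2\sqrt{\bfd_\ell})$ in the other $\bfd_\ell$ coordinates. By Fubini's theorem the probability of success is at least
\[
\frac12\cdot\frac1{100}\Big(\frac{\varrho}{4c\sqrt{\bfd_\ell}}\Big)^{\bfd_\ell}.
\]
Since $1\le\bfd_\ell\le2M^3$ and $\varrho\ge(2M^a)^{-34}$, this is at least $M^{-A\bfd_\ell}$ for large $A$.
\end{proof}

\subsection{Lower bounds for methods without gradient steps}\label{subsec:lower}

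If the learning rate is zero, the selected network is one of $K$ functions whose joint distribution does not depend on the target. The following version of the classical entropy argument for Lipschitz functions then applies, for every architecture and every sample size.

\begin{prop}\label{prop:lower}
Let $d,K\in\N$ and let $f_1,\ldots,f_K\colon[0,1]^d\to[0,1]$ be jointly measurable random functions. Then there is $\cE\colon[0,1]^d\to[0,1]$ with $|\cE(x)-\cE(y)|\le\norm{x-y}_1$ for all $x,y$ such that
\[
\E\Big[\min_{1\le k\le K}\int_{[0,1]^d}|f_k(x)-\cE(x)|\,\mathrm dx\Big]\ge\frac{1}{64(d+1)(\ln(2K))^{1/d}}.
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $r=\lceil(8\ln(2K))^{1/d}\rceil\le16(\ln(2K))^{1/d}$ and divide $[0,1]^d$ into $r^d$ cubes $Q$ of side length $1/r$. Let $\phi_Q(x)$ be the $\norm{\cdot}_\infty$-distance from $x$ to $\R^d\setminus Q$. Its integral is $b=r^{-d-1}/(2d+2)$. For every choice of signs $s_Q$, the function $\cE_s=\frac12+\sum_Qs_Q\phi_Q$ is $1$-Lipschitz with values in $[0,1]$. Let $u_{k,Q}$ be the point of $[-1,1]$ nearest to $b^{-1}\int_Q(f_k-\frac12)$. Then
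\[
\int_Q|f_k-\cE_s|\ge b|u_{k,Q}-s_Q|=b(1-s_Qu_{k,Q}).
\]
Let the signs be uniformly distributed and independent of each other and of the $f_k$. The maximal inequality for sub-Gaussian variables (cf., e.g., \cite[Chapter 2]{Massart}) gives $\E[\max_k\sum_Qs_Qu_{k,Q}]\le(2r^d\ln K)^{1/2}\le r^d/2$. Hence for some $s$ the expected error is at least $br^d/2=1/(4(d+1)r)$.
\end{proof}

\section{Analysis of the generalization error}\label{sec:gen}

In place of the uniform Monte Carlo estimate of \cite{JR} we use a relative deviation bound. This is a standard tool in least squares regression (cf., e.g., \cite[Chapters 7 and 11]{GKKW}).

\begin{lemma}\label{lem:bernstein}
Assume Setting~\ref{setting}. For measurable $u\colon[0,1]^d\times[0,1]\to[-1,1]$ write $\bar u=\E[u(X_1,Y_1)]$ and $\hat u=\frac1M\sum_iu(X_i,Y_i)$. Let $\cU$ be a finite nonempty set of such functions with $\E[u(X_1,Y_1)^2]\le4\bar u$. Then there is a random variable $Z\ge0$ such that for all $u\in\cU$ and $q\ge1$ it holds that
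\[
\bar u\le2\hat u+2Z,\qquad\hat u\le\tfrac32\bar u+Z,\qquad(\E[Z^q])^{1/q}\le\frac{18(\ln(2|\cU|)+q)}{M}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bernstein}]
Let $Z=\max_{u\in\cU}\fr(|\hat u-\bar u|-\bar u/2)$. For $t>0$ and $s=t+\bar u/2$, Bernstein's inequality gives
\[
\P(|\hat u-\bar u|>s)\le2\exp\Big(-\frac{Ms^2}{8\bar u+4s/3}\Big)\le2e^{-Mt/18}.
\]
So $MZ/18-\ln(2|\cU|)$ is stochastically dominated by a standard exponential variable, whose $L^q$-norm is at most $q$.
\end{proof}

For measurable $g\colon[0,1]^d\to[0,1]$ the function
\begin{equation}\label{eq:excess}
u_g(x,y)=(g(x)-y)^2-(\cE(x)-y)^2
\end{equation}
satisfies the hypotheses of Lemma~\ref{lem:bernstein}, because $\bar u_g=\Err_2(g)$ and $|u_g|\le\min\{1,2|g-\cE|\}$. So does the function $(x,y)\mapsto|g(x)-\cE(x)|$, whose mean is $\Err_1(g)$.

\section{Overall error analysis}\label{sec:overall}

We now combine Lemma~\ref{lem:cells}, Proposition~\ref{prop:opt}, and Lemma~\ref{lem:bernstein}. In Subsection~\ref{subsec:training} the final iterate is selected with the training sample, and in Subsection~\ref{subsec:validation} with an independent sample. Both rules are instances of the algorithm in \cite[Corollary 6.9]{JR}.

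\subsection{Strong overall error analysis}\label{subsec:training}

\begin{theorem}\label{thm:main}
There is $A=A(d,c)$ such that the following holds under Setting~\ref{setting} and \eqref{eq:H}. Let $\bfk$ be a random index which minimizes $\cR(\Theta_{k,n})$ among all $(k,n)$ with $\norm{\Theta_{k,n}}_\infty\le c$. Then it holds for all $q\ge1$ that
\begin{equation}\label{eq:main}
\begin{split}
&\big(\E[\Err_2(\scrN_{\Theta_\bfk})^q]\big)^{1/q}\\
&\qquad\le A(1+L^2)\Big(\frac{\ln W}{W}\Big)^{2/d}+\exp\Big(-\frac{K}{qM^{A\bfd_\ell}}\Big)+\frac{A(\bfd\Lambda+q)}{M}.
\end{split}
\end{equation}
If $Y_i=\cE(X_i)$ for all $i$, then it also holds that
\begin{equation}\label{eq:noiseless}
\E[\Err_1(\scrN_{\Theta_\bfk})]\le A(1+L)\Big(\frac{\ln W}{W}\Big)^{1/d}+\exp\Big(-\frac{K}{M^{A\bfd_\ell}}\Big)+\frac{A\bfd\Lambda}{M}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
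Both errors are at most $1$. If no $m$ is admissible, then $W=O(1)$ and the estimates are trivial for large $A$. Otherwise let $m$ be the largest admissible number, so that $\delta_m=O(L(\ln W/W)^{1/d})$. Let $\nu$ be the smallest index for which $D_\nu$ occurs (cf.\ Lemma~\ref{lem:cells}(i)). It is a function of the sample. Hence the event $G=G_\nu$ of Proposition~\ref{prop:opt} fails with probability at most $\exp(-KM^{-A\bfd_\ell})$.

We apply Lemma~\ref{lem:bernstein} to the functions $u_g$ and $|g-\cE|$, where $g$ runs through the networks of Lemma~\ref{lem:net} and the functions $g_0,\ldots,g_{J-1}$ of Lemma~\ref{lem:cells}. Then $(\E[Z^q])^{1/q}=O((\bfd\Lambda+q)/M)$. Let $g$ be a network from Lemma~\ref{lem:net} within $1/M$ of $\scrN_{\Theta_\bfk}$.

The cell means minimize the empirical risk among all functions which are constant on the $\nu$-cells. On $G$ we therefore have
\[
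\cR(\Theta_\bfk)\le\frac1M\sum_{i=1}^M|g_\nu(X_i)-Y_i|^2+\frac2M,
\]
and hence $\hat u_g\le\hat u_{g_\nu}+4/M$. It follows that on $G$
\[
\Err_2(\scrN_{\Theta_\bfk})\le\bar u_g+\frac2M\le2\hat u_{g_\nu}+2Z+\frac{10}M\le3\delta_m^2+4Z+\frac{10}M.
\]
Minkowski's inequality gives \eqref{eq:main}.

If $Y_i=\cE(X_i)$ for all $i$, then $|\bar Y_Q-Y_i|\le\delta_m$ for $i\in I_Q$. So $\cR(\Theta_\bfk)^{1/2}\le\delta_m+1/M$ on $G$. By the Cauchy--Schwarz inequality, the empirical mean of $|g-\cE|$ is then at most $\delta_m+2/M$. Therefore $\Err_1(\scrN_{\Theta_\bfk})\le2\delta_m+2Z+5/M$ on $G$, which gives \eqref{eq:noiseless}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
For the architecture in Theorem~\ref{thm:intro} we have $\bfd_\ell=O(\bfL)$, $\bfd=O(W+\bfL)$, and $\Lambda=O(\bfL+\ln M)=O(\bfL)$. Apply \eqref{eq:noiseless} with $L=c$, $\gamma_n=\gamma$, and $\pi^{k,n}=(1/M,\ldots,1/M)$, and increase $A$.
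\end{proof}

For noisy labels, take the architecture of Theorem~\ref{thm:intro}, choose $\ell,\bfL,N,\gamma,K$ as in the introduction, and let $W=\lceil(M/\ln^2M)^{d/(d+2)}\ln M\rceil$. For $q=1$ and large $M$, the right-hand side of \eqref{eq:main} is then $O((1+L^2)(\ln^2M/M)^{2/(d+2)})$.

\subsection{Minimax rates with a validation sample}\label{subsec:validation}

\begin{theorem}\label{thm:validation}
There is $A=A(d,c)$ such that the following holds under Setting~\ref{setting} and \eqref{eq:H}. Assume that $W\ge M^{(d+1)/(d+2)}$. Let $(X_i',Y_i')$, $1\le i\le M$, be i.i.d.\ copies of $(X_1,Y_1)$ which are independent of $(\Theta_{k,n})_{k,n}$. Let $\bfk$ be a random index which minimizes $\sum_i|\scrN_{\Theta_{k,n}}(X_i')-Y_i'|^2$ among all $(k,n)$ with $\norm{\Theta_{k,n}}_\infty\le c$. Then
\begin{equation}\label{eq:validation}
\E[\Err_2(\scrN_{\Theta_\bfk})]\le\frac{A(1+L^2)}{M^{2/(d+2)}}+3\exp\Big(-\frac{K}{M^{A\bfd_\ell}}\Big)+\frac{A\ln(2KN)}{M}.
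\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:validation}]
Let $m=\lceil(\log_2M)/(d+2)\rceil$, so that $M^{d/(d+2)}\le\bfn\le2^dM^{d/(d+2)}$. This $m$ is admissible unless $M=O(1)$, in which case \eqref{eq:validation} is trivial for large $A$. Let $E_*$ be the minimum of $\Err_2(\scrN_{\Theta_{k,n}})$ over the iterates in $[-c,c]^\bfd$. We condition on the iterates and apply Lemma~\ref{lem:bernstein} to the validation sample and the at most $K(N+1)$ corresponding functions \eqref{eq:excess}. This gives $\Err_2(\scrN_{\Theta_\bfk})\le3E_*+4Z$ with $\E[Z]=O(\ln(2KN)/M)$.

It remains to estimate $\E[E_*]$, for which we use the usual analysis of the partitioning estimate (cf.\ \cite[Chapter 4]{GKKW}). Let $\nu$ be as in Lemma~\ref{lem:cells}(ii). By Proposition~\ref{prop:opt}, the event $D_\nu\cap G_\nu$ fails with probability at most $1/M+\exp(-KM^{-A\bfd_\ell})$. For $x$ in a $\nu$-cell $Q$ let $V(x)=|\bar Y_Q-\cE(x)|^2$ if $I_Q\ne\varnothing$, and $V(x)=1$ otherwise. On $D_\nu\cap G_\nu$ we have
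\[
E_*\le\frac1{M^2}+\frac2M+\sum_Q\int_QV\,\mathrm d\P_{X_1}.
\]
Decomposing into bias and variance gives $\E[V(x)\,|\,X_1,\ldots,X_M]\le\delta_m^2+2/(1+|I_Q|)$. Since $|I_Q|$ is binomially distributed, $\P(X_1\in Q)\,\E[1/(1+|I_Q|)]\le1/M$. Hence
\[
\E[E_*]\le\delta_m^2+\frac{2\bfn+4}M+\exp(-KM^{-A\bfd_\ell}),
\]
and \eqref{eq:validation} follows from the choice of $m$.
\end{proof}

In particular, take the architecture of Theorem~\ref{thm:intro} with $W=M$, and choose $\ell,\bfL,N,\gamma,K$ as in the introduction. Then $\ln(KN)=O(\ln^2M)$, and the right-hand side of \eqref{eq:validation} is $O((1+L^2)M^{-2/(d+2)})$, uniformly over all input distributions.

\end{document}
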